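# Alternating directions methods with partial updates for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the alternating directions method for minimizing the sum of two closed convex functions under linear constraints, when the multiplier update uses outdated values of some variables. Kontogiorgis and Meyer left its convergence open. We assume a saddlepoint and solvable subproblems, but neither smoothness nor strong convexity. With the usual multiplier step the method can diverge. With any step in $(0,1/3)$ it converges for every pattern of one-iteration delays that respects the decomposition of the subproblems into independent blocks. Without that restriction, no step works for all problems.

For problems with $K$ blocks we then give a weighted form of partial updates that accepts unknown delays of any length. In its error bound for averaged iterates, each block is charged only for its own longest delay. We also prove a lower bound on the time needed by any deterministic decomposition method with scalar penalties. For small tolerances, given bounds on a solution and not counting the coordinator's work, the weighted method matches this bound within a constant factor in time for constant processor speeds. For arbitrarily varying, unknown speeds it matches the bound within a factor $O(\log K)$ in accuracy.

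**Keywords:** alternating direction methods, partial updates, asynchronous computing, decomposition, complexity.

**Abbreviated title:** ADI with partial updates.

## 1 Introduction

We consider the convex problem

$$\min_{x,z}\ G_1(x)+G_2(z)\quad\text{subject to}\quad Ax+b=Bz, \tag{1}$$

in which $G_1$ and $G_2$ are proper, closed and convex on Euclidean spaces, and $b\in\mathbb R^m$. Its optimal value is denoted by $G^*$.

**Assumption 1.1** *There is a saddlepoint $(x^*,z^*,y^*)$, that is, $Ax^*+b=Bz^*$, $-A^Ty^*\in\partial G_1(x^*)$ and $B^Ty^*\in\partial G_2(z^*)$.*

Given symmetric positive definite (spd) penalty matrices $H^t$ and a step $\tau>0$, the alternating directions method (ADI, also known as ADMM) with *partial updates* is

$$x^{t+1}\in\operatorname*{argmin}_x\ G_1(x)+\tfrac12\|Ax+b-Bz^t+p^t\|_{H^t}^2, \tag{2}$$

$$z^{t+1}\in\operatorname*{argmin}_z\ G_2(z)+\tfrac12\|Ax^{t+1}+b-Bz+p^t\|_{H^t}^2, \tag{3}$$

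$$p^{t+1}=p^t+\tau\,(A\hat x^t+b-B\hat z^t). \tag{4}$$

Each component of $(\hat x^t,\hat z^t)$ is taken either from $(x^t,z^t)$ or from $(x^{t+1},z^{t+1})$. The starting point is arbitrary.

Kontogiorgis and Meyer [14] proved convergence when $\tau=1$ and all components are new. In their section 7 they posed convergence under partial updates as an open problem. Their motivation was parallel decomposition, where some subproblems take much longer than others. We address both the convergence of (2)–(4) and the underlying question of how much a slow subproblem must hold up the rest.

Much of the later work on asynchronous ADI assumes that blocks are activated at random [12, 18, 21, 16]. In [16] the relaxation factor is also restricted by the largest delay. For deterministic delays, Chang et al. [4] assume Lipschitz gradients, or strong convexity for a variant that updates the multipliers with old values. Bertsekas [3] assumes a smooth, strongly concave dual.

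The projective splitting of Combettes and Eckstein [6] handles general convex problems with bounded deterministic delays. It replaces the multiplier update by a projection onto a separating half-space, and [6] gives no complexity bound in terms of the delays. The closest rate known to us is that of Zhang and Jaillet [20]. They update the blocks of a primal-dual method with periods prescribed in advance, and obtain a bound involving a weighted mean of those periods.

Our first result concerns (2)–(4) as it stands. We need solvable subproblems, which assumption 1.1 does not ensure [5].

**Assumption 1.2** *For every vector $c$ and spd matrix $H$, the functions $G_1(x)+\frac12\|Ax-c\|_H^2$ and $G_2(z)+\frac12\|Bz-c\|_H^2$ attain their minima.*

The next condition covers the ultimately nonincreasing penalties of [14], as one sees by taking traces.

**Assumption 1.3** *The eigenvalues of $H^t$ are bounded away from zero, and $\sum_t\|H^{t+1}-H^t\|<\infty$.*

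The last condition says that the result of an independent subproblem is either entirely old or entirely new.

**Assumption 1.4** *The vectors $x$ and $z$ are partitioned into blocks over which $G_1$ and $G_2$ are additively separable, and for which $A^TH^tA$ and $B^TH^tB$ are block diagonal. In (4), all components of a block come from the same iteration.*

The set of old blocks may change with $t$ and may be chosen by an adversary.

In section 2 we prove convergence under these assumptions for $\tau<1/3$. The examples of section 3 show that neither the reduced step nor assumption 1.4 can be dropped. In section 4 we introduce weighted partial updates, which use a constant penalty, allow long delays and need no reduced step. Section 5 bounds from below the time needed by deterministic decomposition with scalar penalties, and shows that for small tolerances the weighted method nearly attains the bound. Section 6 treats block angular problems.

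## 2 The convergence theorem

**Theorem 2.1** *Let assumptions 1.1–1.4 hold and let $0<\tau<1/3$. For any sequence generated by (2)–(4),*

*(i) $\{Ax^t+b\}$ and $\{Bz^t\}$ converge to a common limit, which equals $B\tilde z$ for a solution $(\tilde x,\tilde z)$ of (1);*

*(ii) $\{G_1(x^t)+G_2(z^t)\}$ converges to $G^*$;*

*(iii) $\{H^tp^t\}$ converges to an optimal multiplier.*

An old value perturbs the usual distance estimate by a term of first order in the last change of the iterates, while the available decrease is of second order. Lemma 2.2 converts this term into differences of function values. Lemma 2.3 absorbs those differences into a merit function containing the augmented Lagrangian. Hong and Luo [11] also combine that Lagrangian with a reduced step, but they rely on an error bound and their step depends on the problem.

For a solution $(x^*,z^*)$ and a vector $y$, put

$$\varphi(x)=G_1(x)-G_1(x^*)+y^TA(x-x^*),\qquad \psi(z)=G_2(z)-G_2(z^*)-y^TB(z-z^*).$$

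Then

$$\varphi(x)+\psi(z)=G_1(x)+G_2(z)-G^*+y^T(Ax+b-Bz). \tag{5}$$

In this section $y=y^*$, so $\varphi$ and $\psi$ are nonnegative.

**Lemma 2.2** *Let $x\in\operatorname{dom}\varphi$ and $g\in\partial\varphi(x^+)$, and let each block of $\hat x$ be that of $x$ or of $x^+$. For $\kappa\ge1$,*

$$g^T[\hat x-x^*+\kappa(x^+-x)]\ \ge\ \varphi(\hat x)+\kappa[\varphi(x^+)-\varphi(x)].$$

*The same statement holds for $\psi$.*

**Proof:** Let $\check x=x+x^+-\hat x$. Separability gives $\varphi(\hat x)+\varphi(\check x)=\varphi(x)+\varphi(x^+)$. The vector in brackets on the left equals

$$(x^+-x^*)+(x^+-\check x)+(\kappa-1)(x^+-x).$$

Apply the subgradient inequality to each term and use $\varphi(x^*)=0$. ∎

Take $\kappa=3/2$. With $e=p-H^{-1}y^*$ and $r=Ax+b-Bz$, define

$$\Psi_H(x,z,p)=\frac{1}{2\tau}\|e\|_H^2+\frac12\|B(z-z^*)\|_H^2+\kappa\Big[\varphi(x)+\psi(z)+\langle e,r\rangle_H+\frac12\|r\|_H^2\Big].$$

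Since $\kappa\tau<1$, the quadratic part is positive definite in $(e,\,B(z-z^*),\,r)$.

**Lemma 2.3** *Under the assumptions of theorem 2.1 there is $\gamma>0$, depending only on $\tau$, such that for $t\ge1$*

$$\Psi_{H^t}(x^{t+1},z^{t+1},p^{t+1})\le\Psi_{H^t}(x^t,z^t,p^t)-\gamma d_t,$$

*where*

$$d_t=\|A\hat x^t+b-B\hat z^t\|_{H^t}^2+\|A(x^{t+1}-x^t)\|_{H^t}^2+\|B(z^{t+1}-z^t)\|_{H^t}^2.$$

**Proof:** All norms and inner products are those of $H=H^t$, and $\Delta$ denotes the change over the iteration with $H$ held fixed. Write

$$e=p^t-H^{-1}y^*,\qquad r=Ax^{t+1}+b-Bz^{t+1},\qquad \xi=A(x^{t+1}-x^t),\qquad \zeta=B(z^{t+1}-z^t),$$

$$\hat u=A(\hat x^t-x^*),\qquad \hat v=B(\hat z^t-z^*),\qquad \hat r=\hat u-\hat v.$$

The changes omitted from (4) are $\xi'=A(x^{t+1}-\hat x^t)$ and $\zeta'=B(z^{t+1}-\hat z^t)$. Put $\zeta''=\zeta-\zeta'$. By assumption 1.4,

$$\|\xi'\|\le\|\xi\|,\qquad \langle\zeta',\zeta''\rangle=0,\qquad r=\hat r+\xi'-\zeta'. \tag{6}$$

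The optimality conditions of (2) and (3) are

$$-A^TH(e+r+\zeta)\in\partial\varphi(x^{t+1}),\qquad B^TH(e+r)\in\partial\psi(z^{t+1}). \tag{7}$$

Apply lemma 2.2 to both, add, and discard $\varphi(\hat x^t)+\psi(\hat z^t)\ge0$. This gives

$$\kappa(\Delta\varphi+\Delta\psi)\le-\langle e+r,\ \hat r+\kappa(\xi-\zeta)\rangle-\langle\zeta,\ \hat u+\kappa\xi\rangle.$$

The first term of $\Psi_H$, the second term, and the quadratic part of the bracket change respectively by

$$\langle e,\hat r\rangle+\tfrac\tau2\|\hat r\|^2,\qquad \langle\zeta,\hat v\rangle+\tfrac12\|\zeta'\|^2-\tfrac12\|\zeta''\|^2,\qquad \tau\langle\hat r,r\rangle+\langle e+r,\xi-\zeta\rangle-\tfrac12\|\xi-\zeta\|^2.$$

Adding these, with the factor $\kappa$ on the last, we obtain

$$-\Delta\Psi_H\ge(1-\kappa\tau)\langle r,\hat r\rangle+\langle\zeta,\hat r\rangle-\tfrac\tau2\|\hat r\|^2-\tfrac12\|\zeta'\|^2+\tfrac12\|\zeta''\|^2+\tfrac\kappa2(\|\xi\|^2+\|\zeta\|^2).$$

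Let $\chi=(\frac14\|\zeta'\|^2+\frac54\|\zeta''\|^2)^{1/2}$. By (6) and $\kappa=3/2$, the right side equals

$$(1-2\tau)\|\hat r\|^2+(1-\tfrac32\tau)\langle\xi',\hat r\rangle+\langle\tfrac32\tau\zeta'+\zeta'',\hat r\rangle+\tfrac34\|\xi\|^2+\chi^2.$$

Orthogonality and $\tau<1/3$ give $\|\frac32\tau\zeta'+\zeta''\|\le\chi$. Hence

$$-\Delta\Psi_H\ge(1-2\tau)\|\hat r\|^2-(1-\tfrac32\tau)\|\xi\|\,\|\hat r\|-\chi\|\hat r\|+\tfrac34\|\xi\|^2+\chi^2.$$

This quadratic form in $(\|\hat r\|,\|\xi\|,\chi)$ is positive definite, because

$$1-2\tau-\tfrac13(1-\tfrac32\tau)^2-\tfrac14=\tfrac1{12}(1-3\tau)(5+3\tau)>0.$$

Since $\chi\ge\|\zeta\|/2$, the lemma follows. ∎

**Proof of theorem 2.1:** By assumption 1.3, $H^t$ converges to an spd matrix $H^\infty$. Positive definiteness bounds $\|p\|^2+\|Bz\|^2+\|r\|^2$ by a fixed multiple of $1+\Psi_{H^t}(x,z,p)$. When $\Psi_H$ is expanded, the terms that depend on $H$ are linear in $H$ or in $H^{-1}$. Therefore $\Psi_t:=\Psi_{H^t}(x^t,z^t,p^t)$ satisfies, for some constant $\Gamma$,

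$$1+\Psi_{t+1}\le(1+\Gamma\|H^{t+1}-H^t\|)\,(1+\Psi_t-\gamma d_t).$$

The product of the first factors converges. It follows that $\{\Psi_t\}$ converges and that $\sum d_t<\infty$. Thus $\{(Ax^t,Bz^t,p^t)\}$ is bounded, and $\xi$, $\zeta$, $\hat r$ and $r$ tend to zero. By (7),

$$0\le\varphi(x^{t+1})+\psi(z^{t+1})\le-\langle e+r,r\rangle_{H^t}-\langle\zeta,A(x^{t+1}-x^*)\rangle_{H^t}\longrightarrow0. \tag{8}$$

Together with (5), this proves (ii).

Let $(\beta,p^\infty)$ be the limit of a subsequence of $\{(Bz^t,p^t)\}$. Let $\tilde x$ minimize $G_1(x)+\frac12\|Ax+b-\beta+p^\infty\|^2_{H^\infty}$. Monotonicity of $\partial G_1$ gives

$$\big[H^\infty(p^\infty+A\tilde x+b-\beta)-H^t(p^t+Ax^{t+1}+b-Bz^t)\big]^TA(x^{t+1}-\tilde x)\ge0.$$

Along the subsequence the left side tends to $-\|A\tilde x+b-\beta\|^2_{H^\infty}$. Hence $A\tilde x+b=\beta$ and $-A^TH^\infty p^\infty\in\partial G_1(\tilde x)$. The same argument, applied to a minimizer $\tilde z$ of $G_2(z)+\frac12\|\beta-Bz+p^\infty\|^2_{H^\infty}$, gives $B\tilde z=\beta$ and $B^TH^\infty p^\infty\in\partial G_2(\tilde z)$.

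So $(\tilde x,\tilde z,H^\infty p^\infty)$ is a saddlepoint, and we may use it in the definition of $\Psi_t$. That sequence converges, and by (8) it tends to zero along the subsequence. Its limit is therefore zero, which proves (i) and (iii). ∎

## 3 Three simple examples

In all three examples $b=0$, the penalty is the identity, $\hat z^t=z^{t+1}$, and assumptions 1.1–1.3 hold.

**The full step fails.** Take scalar variables, $A=B=1$, $G_1=0$, and let $G_2$ be the indicator of $\{0\}$. Let $\hat x^t=x^t$, so that assumption 1.4 holds. Starting from $z^0=0$ we get $x^{t+1}=-p^t$ and

$$p^{t+1}=p^t-\tau p^{t-1}.$$

For $\tau\ge1$ both characteristic roots have modulus $\sqrt\tau$. At $\tau=1$ every nonzero solution has period six.

**Splitting a nonseparable block fails at every step.** Fix any $\tau>0$. Take $A=B=I$ in $\mathbb R^2$, and let

$$u=(1,1)/\sqrt2,\qquad v=c\,u+s\,(-1,1)/\sqrt2,\qquad 0<s<1,\quad c=\sqrt{1-s^2}.$$

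Let $G_1$ and $G_2$ be the indicators of the lines $\mathbb Ru$ and $\mathbb Rv$. This is a linear program with unique solution zero. In every iteration use $\hat x^t=(x_1^t,x_2^{t+1})$.

We look for a complex solution $(x^t,z^t,p^t)=\lambda^t(\xi u,\zeta v,p)$ with $\mu=\lambda-1\ne0$. Equation (4) gives

$$\mu p=\tau\big[\lambda\xi u-\lambda\zeta v-\mu\xi\,(1,0)/\sqrt2\big].$$

Steps (2) and (3) give $\lambda\xi=u^T(\zeta v-p)$ and $\lambda\zeta=v^T(\lambda\xi u+p)$. With $M=\lambda(\mu+\tau)$ and $N=M-\tau\mu/2$, these become

$$N\xi=c(M-\mu^2)\zeta,\qquad M\zeta=(cN+\tau s\mu/2)\,\xi.$$

There is a nonzero solution exactly when

$$N(s^2M+c^2\mu^2)-\tfrac\tau2\,cs\mu(M-\mu^2)=0.$$

Put $\mu=s\nu$ and divide by $s^2$. As $s\to0$, the left side tends to $\tau(\nu^2-\frac\tau2\nu+\tau)$, uniformly on bounded sets. Both roots of this quadratic have positive real part. By Hurwitz's theorem, for small $s$ there is a solution with $\operatorname{Re}\lambda>1$. Its real or imaginary part is an unbounded run of (2)–(4).

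**Separability alone is not enough.** Take $G_1=0$ on $\mathbb R^2$, $A=[1\ \ {-1}]$, and $B$, $G_2$, $z^0$ as in the first example. With $\hat x^t=(x_1^t,x_2^{t+1})$,

$$p^{t+1}=(1-\tau)p^t-\tau(x_1^{t+1}-x_1^t).$$

Problem (2) leaves $x_1^{t+1}$ free, so $\{p^t\}$ can be any sequence.

## 4 Weighted partial updates

In (2)–(4) the second subproblem still waits for all of $x^{t+1}$, and every multiplier is slowed by the factor $\tau$. We now remove both drawbacks for problems with the following structure.

**Assumption 4.1** *$G_1(x)=\sum_{i=1}^Kf_i(x_i)$, $A=\operatorname{diag}(A_1,\dots,A_K)$, and the penalty is a constant spd matrix $H=\operatorname{diag}(H_1,\dots,H_K)$.*

No structure is required of $G_2$ or $B$. A subscript $i$ denotes a block, and norms in this section are those of $H$ or $H_i$. Given an input $c_i$, *worker* $i$ computes the *answer* $(x_i,s_i)$, where

$$x_i\in\operatorname*{argmin}\ f_i(x_i)+\tfrac12\|A_ix_i+b_i-c_i\|^2,\qquad s_i=2(A_ix_i+b_i)-c_i. \tag{9}$$

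Given a vector $\hat s$, the *coordinator* computes

$$z\in\operatorname*{argmin}\ G_2(z)+\tfrac12\|\hat s-Bz\|^2,\qquad p=\hat s-Bz,\qquad c=Bz-p. \tag{10}$$

The method rests on one rule: an old answer may be reused, but its total weight cannot exceed the weight of the coordinator steps from which it was computed. Any shortfall is made up with the initial answer.

For each block the coordinator keeps a *stock* $\sigma_i$, initially zero, a pair $(\hat x_i,\hat s_i)$, and a queue of steps. To *deposit* an answer $(x_i,s_i)$ with weight $w>0$ means to set

$$(\hat x_i,\hat s_i)\leftarrow\frac{\sigma_i(\hat x_i,\hat s_i)+w(x_i,s_i)}{\sigma_i+w},\qquad \sigma_i\leftarrow\sigma_i+w.$$

First every worker answers its block of an arbitrary vector $c^0$. The following operations may then occur in any order.

- *Step $t$.* Choose a weight $0<h_t\le\min_i\sigma_i$. Compute $(z^t,p^t,c^t)$ from the current $(\hat x^t,\hat s^t)$ by (10). Subtract $h_t$ from every stock and append $t$ to every queue.
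- *Dispatch.* An idle worker $i$ with a nonempty queue $I$ starts a job of weight $w=\sum_{t\in I}h_t$ and input $w^{-1}\sum_{t\in I}h_tc_i^t$. Its queue is emptied.
- *Delivery.* The answer to a job is deposited with the weight of that job, and the worker becomes idle.
- *Refill.* The initial answer of a worker is deposited with any positive weight.

An answer has the form $s_i=A_ix_i+b_i+\pi_i$, where $\pi_i=A_ix_i+b_i-c_i$ is the worker's own multiplier estimate. So (10) reads $p^t=\hat\pi^t+(A\hat x^t+b-Bz^t)$, with $\hat\pi^t$ averaged in the same way as $\hat x^t$. This is a partial update with a full step.

The maps in (9) and (10) are the reflections of Lions and Mercier [15]. Their use to make delays harmless is the scattering idea of control theory [1], applied to continuous-time optimization in [9]. The weights are in the spirit of push-sum averaging [13], and the refill resembles Halpern's anchoring [8].

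Consider any moment after the first step. Let $W=\sum h_t$, let $(\bar x,\bar z)=W^{-1}\sum h_t(\hat x^t,z^t)$, and let $M_i$ be the total weight of the refills of block $i$. A step is *outstanding* for block $i$ if it is in the queue or in an undelivered job. The operations preserve the identity

$$M_i=\sigma_i+(\text{weight of the steps outstanding for block } i). \tag{11}$$

**Theorem 4.2** *Let assumptions 1.1, 1.2 and 4.1 hold. For every order of the operations, every solution $(x^*,z^*)$ and every $y\in\mathbb R^m$,*

$$G_1(\bar x)+G_2(\bar z)-G^*+y^T(A\bar x+b-B\bar z)\le\frac1{4W}\sum_{i=1}^KM_i\,\|c_i^0-c_i^*\|^2,$$

*where $c^*=Bz^*-H^{-1}y$.*

Put $s^*=Bz^*+H^{-1}y$. Define $\varphi$ and $\psi$ as in section 2 with this $y$, and write $\varphi=\sum\varphi_i$ with $\varphi_i(x_i^*)=0$.

**Lemma 4.3** *The maps $c_i\mapsto s_i$ of (9) and $\hat s\mapsto c$ of (10) are nonexpansive, and*

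$$\|s_i-s_i^*\|^2+4\varphi_i(x_i)\le\|c_i-c_i^*\|^2,\qquad \|c-c^*\|^2+4\psi(z)\le\|\hat s-s^*\|^2. \tag{12}$$

**Proof:** Let $u_i=A_ix_i+b_i$. Then $s_i=u_i+\pi_i$, $c_i=u_i-\pi_i$ and $-A_i^TH_i\pi_i\in\partial f_i(x_i)$. The subgradient inequality gives

$$\|s_i-s_i^*\|^2-\|c_i-c_i^*\|^2=4\langle A_i(x_i-x_i^*),\ \pi_i-H_i^{-1}y_i\rangle\le-4\varphi_i(x_i).$$

For two inputs the corresponding difference is $4\langle u_i-u_i',\pi_i-\pi_i'\rangle$, which is nonpositive by monotonicity. The proof for (10) is the same, using $\hat s=Bz+p$, $c=Bz-p$ and $B^THp\in\partial G_2(z)$. ∎

**Proof of theorem 4.2:** Attach to the answer for input $c_i$ the number $q=\|c_i-c_i^*\|^2$. Average these numbers at each deposit, along with the answers, to obtain $\hat q_i\ge0$. By (12) and convexity,

$$\|\hat s_i-s_i^*\|^2+4\varphi_i(\hat x_i)\le\hat q_i. \tag{13}$$

The quantity

$$\Phi=\sum_i\Big[\sigma_i\hat q_i+\sum_{t\text{ outstanding for }i}h_t\|c_i^t-c_i^*\|^2\Big]$$

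is nonnegative and starts at zero. A dispatch does not change it. A delivery does not increase it, by Jensen's inequality. A refill of weight $w$ adds $w\|c_i^0-c_i^*\|^2$. By (12) and (13), step $t$ changes it by

$$h_t\Big(\|c^t-c^*\|^2-\sum_i\hat q_i\Big)\le-4h_t[\varphi(\hat x^t)+\psi(z^t)].$$

Hence $4\sum_th_t[\varphi(\hat x^t)+\psi(z^t)]\le\sum_iM_i\|c_i^0-c_i^*\|^2$. Convexity and (5) finish the proof. ∎

The simplest order of operations is the **no-wait rule**. All steps have weight one. Before each step the coordinator delivers the answers that have arrived, and then refills every stock below 2 up to 2. After each step it dispatches all idle workers.

A job has *duration* $d$ if it is dispatched just after step $t_0$ and delivered just before step $t_0+d$. Let $T_i(t)\ge1$ be the longest duration for worker $i$ up to step $t$, counting an unfinished job as $t-t_0+1$.

If all durations are one, then $\hat s^{t+1}=Ax^{t+1}+b+p^t$, where $x^{t+1}$ answers $c^t$. Thus without delays the rule is, after its first step, the ordinary ADI method with $\tau=1$.

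**Theorem 4.4** *Let assumptions 1.1, 1.2 and 4.1 hold, and use the no-wait rule.*

*(i) After $t$ steps, the bound of theorem 4.2 is at most*

$$\frac1{2t}\sum_{i=1}^KT_i(t)\,\|c_i^0-c_i^*\|^2.$$

*If each $T_i(t)=o(t)$, then $A\bar x+b-B\bar z\to0$ and $G_1(\bar x)+G_2(\bar z)\to G^*$.*

*(ii) If the durations are bounded, the three conclusions of theorem 2.1 hold, with $x^t$ consisting of the latest answers.*

For $T_i=1$, part (i) is the familiar $O(1/t)$ ergodic rate [10].

**Proof:** The first job of a worker has weight one, and each later job has weight equal to the duration of its predecessor. So at most $2T_i(t)-1$ steps are outstanding for block $i$ after step $t$. If that step was preceded by a refill, then $\sigma_i=1$ after it. By (11), $M_i\le2T_i(t)$, and the bound follows.

Let $\bar r=A\bar x+b-B\bar z$. We have $G_1(\bar x)+G_2(\bar z)-G^*\ge-y^{*T}\bar r$. The choices $y=y^*+\bar r/\|\bar r\|_2$ and $y=0$ now give the two limits in (i).

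For (ii), let $T$ bound the durations. The integers $M_i$ are bounded, so there are only finitely many refills. Let $R$ be the nonexpansive map $\hat s\mapsto c\mapsto s$ defined by (10) and (9). The optimality conditions show that its fixed points are exactly the vectors $s^*=Bz^*+H^{-1}y^*$ associated with saddlepoints. For such a point define

$$\Phi'=\sum_i\Big[\sigma_i\|\hat s_i-s_i^*\|^2+\sum_{t\text{ outstanding for }i}\|c_i^t-c_i^*\|^2\Big].$$

By lemma 4.3, a step does not increase $\Phi'$. A delivery of $s_i$ with weight $w$ decreases it by at least

$$\frac{\sigma_iw}{\sigma_i+w}\|s_i-\hat s_i\|^2\ge\frac12\|s_i-\hat s_i\|^2,$$

since $\sigma_i,w\ge1$. Hence $\{\hat s^t\}$ is bounded, $s_i-\hat s_i\to0$ along the deliveries, and $\hat s^{t+1}-\hat s^t\to0$.

Every worker delivers at least once in $T$ steps, and the input of a delivered job is an average over some of the last $2T$ steps. Nonexpansiveness therefore gives $R(\hat s^t)-\hat s^t\to0$. Any accumulation point of $\{\hat s^t\}$ is thus a fixed point, and we take it as $s^*$.

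Then $\Phi'$ tends to zero along a subsequence and is ultimately nonincreasing, so $\hat s^t\to s^*$. It follows that $Bz^t\to Bz^*$, $Hp^t\to y^*$ and $Ax^t+b\to Bz^*$. By (12), $\varphi(x^t)+\psi(z^t)\to0$, and (5) gives convergence of the objective values. ∎

## 5 Time complexity

Fix $X_i,Y_i>0$ and put $E_i=X_iY_i$. Let $\mathcal P$ be the class of problems, in all dimensions, that satisfy assumption 1.2, have the block structure of assumption 4.1, and possess a saddlepoint with

$$\|(Bz^*)_i\|_2\le X_i,\qquad \|y_i^*\|_2\le Y_i,\qquad i=1,\dots,K.$$

With $r=Ax+b-Bz$, we measure the error by

$$\operatorname{err}(x,z)=G_1(x)+G_2(z)-G^*+2\sum_iY_i\|r_i\|_2.$$

It bounds both $|G_1(x)+G_2(z)-G^*|$ and $\sum_iY_i\|r_i\|_2$.

We run the weighted method with $c^0=0$ and $H_i=(2Y_i/X_i)I$. If $\|y_i\|_2\le2Y_i$, then $\|c_i^*\|_{H_i}^2\le8E_i$. Maximizing over such $y$ in theorem 4.2 gives

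$$\operatorname{err}(\bar x,\bar z)\le\frac2W\sum_iM_iE_i. \tag{14}$$

Each worker does one job at a time. A job that worker $i$ starts at time $\theta\ge0$ is returned at a finite time $C_i(\theta)>\theta$. We assume only that $C_i$ is nondecreasing and that its iterates from $0$ tend to infinity. This permits arbitrary slowdowns and temporary outages. Tyurin [17] uses a similar model for stochastic gradient methods. The coordinator's computations take no time.

A *decomposition method* is a deterministic algorithm that is given $A$, $b$, $B$, $G_2$ and the bounds $X_i,Y_i$. It learns about $f_i$ only through jobs (9), choosing for each job any input and any penalty that is a positive multiple of the identity. It may know the functions $C_i$, although our rules do not use them.

For a word $\omega=i_1\dots i_n$ in the letters $1,\dots,K$, let $C_\omega=C_{i_n}\circ\dots\circ C_{i_1}$. Thus $C_\omega(0)$ is the time needed to run these jobs one after another. Define

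$$T^*(\epsilon)=\max\{C_\omega(0):\ \text{each letter } i \text{ occurs in }\omega\text{ at most } E_i/\epsilon\text{ times}\}.$$

**Theorem 5.1** *In this model the following hold for $\epsilon>0$.*

*(i) For every decomposition method and every time $\theta<T^*(\epsilon)$, there is a problem in $\mathcal P$ on which the point reported at time $\theta$ has error at least $\epsilon$.*

*(ii) Let $C_i(\theta)=\theta+T_i$ with positive integers $T_i$, and let $\epsilon\le\min_iE_i$. On every problem in $\mathcal P$, the no-wait rule with one step per time unit has error at most $\epsilon$ by time $9\,T^*(\epsilon)$.*

*(iii) Let the $C_i$ be arbitrary, and let $\epsilon\le\min_iE_i/K$. On every problem in $\mathcal P$, the deadline rule of section 5.2 returns a point with error at most $\epsilon$ by time*

$$T^*\!\left(\frac{\epsilon}{11\log_2(2K+2)}\right).$$

In case (ii), $T^*(\epsilon)=\sum_iT_i\lfloor E_i/\epsilon\rfloor$. A method that waits for every worker in every round behaves as if all $T_i$ equalled their maximum. By (i), it needs time $(\max_iT_i)\sum_i\lfloor E_i/\epsilon\rfloor$ in the worst case. For equal $E_i$, weighted partial updates therefore replace the largest solution time by the mean solution time, and no decomposition method improves on this by more than a constant factor.

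### 5.1 The lower bound

The construction is a chain with hidden directions, as in [2, 19]. Here its links are assigned to the workers according to a prescribed word.

**Lemma 5.2** *Let letter $i$ occur $n_i$ times in $\omega=i_1\dots i_n$, and let $0\le\theta<C_\omega(0)$. For every decomposition method there is a problem in $\mathcal P$ on which its error at time $\theta$ is at least $\min\{E_i/n_i:n_i>0\}$.*

**Proof:** Let $z=(z_{(0)},\dots,z_{(n)})$ with $z_{(j)}\in\mathbb R^d$. Let $e_0,\dots,e_n$ be unit vectors, of which only $e_0$ is fixed in advance. Take $A=I$ and $b=0$, and let $G_2$ be the indicator of $\{z_{(0)}=e_0\}$.

For each $j$ with $i_j=i$, block $x_i$ contains a pair $(\xi_j,\eta_j)$, which we call link $j$. Its constraints are

$$(\xi_j,\eta_j)=\beta_i\,(z_{(j-1)},z_{(j)}),\qquad \beta_i=X_i/\sqrt{2n_i}.$$

Let $f_i$ be the indicator of the subspace on which $e_{j-1}^T\xi_j=e_j^T\eta_j$ for all links of block $i$. A worker with $n_i=0$ gets a scalar variable, $f_i=0$ and the constraint $x_i=0$. The choice $z_{(j)}=e_j$, $y^*=0$ gives a saddlepoint, so the problem lies in $\mathcal P$.

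A job is an orthogonal projection, performed separately on each link. It leaves link $j$ unchanged if the two parts of its input are orthogonal to $e_{j-1}$ and $e_j$, respectively.

Put $\theta_0=0$ and $\theta_j=C_{i_j}(\theta_{j-1})$. We fix $e_j$ at time $\theta_j$, or after the report if $\theta_j>\theta$. We choose it orthogonal to the $\eta_j$ and $\xi_{j+1}$ parts of the inputs of all jobs started before that moment. Since $\theta_n>\theta$, we can also make $e_n$ orthogonal to the reported $z_{(n)}$. The number of jobs started by time $\theta$ is bounded in terms of the $C_i$, so a sufficiently large $d$ permits these choices.

In an answer returned at time $\theta_j$ or later, link $j$ is computed from vectors already fixed. In an answer returned earlier, we leave link $j$ unchanged. This is correct: by monotonicity of $C_{i_j}$ the job started before $\theta_{j-1}$, so its input has the required orthogonality. All answers thus agree with the final problem.

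Suppose that the reported point has finite error, and put $\alpha_j=e_j^Tz_{(j)}$. Then $\alpha_0=1$ and $\alpha_n=0$. The residual of link $j$ has norm at least $\beta_{i_j}|\alpha_{j-1}-\alpha_j|/\sqrt2$. With $D_i=\sum_{j:\,i_j=i}|\alpha_{j-1}-\alpha_j|$, the Cauchy–Schwarz inequality gives $\|r_i\|_2\ge X_iD_i/(2n_i)$. Hence

$$\operatorname{err}\ge\sum_{i:\,n_i>0}E_iD_i/n_i.$$

Since $\sum_iD_i\ge1$, the lemma follows. ∎

### 5.2 The deadline rule

When speeds vary, the coordinator must choose between waiting for a late worker and refilling its stock. The next rule waits, but doubles the allowance of a worker that has often delayed the computation. It is a multiplicative weights rule in the manner of Garg and Könemann [7].

Set $\rho=8/\epsilon$ and $R_i=\lceil\rho E_i\rceil$. Each block has a *length* $\lambda_i$, initially $1/E_i$. The *clock* is the total weight of the steps taken. Each block also has a *deadline*, which is a clock value, initially $0$. When the clock reaches a value $a$ at which some blocks are due, the coordinator does the following.

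1. It waits for the undelivered jobs of those blocks, if any, and delivers them. Answers that arrive early are held until their deadlines.
2. It updates the lengths as described below.
3. For each block that is due, it refills the stock up to $\lambda_i$, dispatches the queue if it is nonempty, and moves the deadline to $a+\lambda_i$.
4. It takes one step, whose weight advances the clock to the next deadline or to $K\rho$, whichever is smaller. At $K\rho$ it stops and reports $(\bar x,\bar z)$.

The lengths never decrease, so a delivered weight never exceeds the current $\lambda_i$. After item 3, each stock equals the distance to that block's deadline. The steps are therefore admissible, and (11) gives $M_i\le2\lambda_i$.

To update the lengths, the coordinator divides the run into *epochs* and assigns a word $\omega(a)$ to each deadline $a$ in the current epoch. The first epoch starts at $0$. At the start $a_0$ of an epoch the word is empty. If no waiting occurs at a later deadline $a$, then $\omega(a)$ is the word of the preceding deadline. Otherwise, suppose that the last awaited answer comes from worker $i$ and that its job was dispatched at clock $a'$.

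- If $a'\ge a_0$, put $\omega(a)=\omega(a')\,i$. The new letter is *regular* and has the interval $[a',a]$.
- If $a'<a_0$, let $\omega(a)$ be the single letter $i$, which is *exceptional*.

Let $\Omega(a)$ consist of the final words of all completed epochs followed by $\omega(a)$. Let $k_i$ be the number of times that $\lambda_i$ has been doubled. If $\Omega(a)$ contains $(k_i+1)R_i$ regular letters $i$, the coordinator doubles $\lambda_i$, closes the epoch with final word $\omega(a)$, and starts a new epoch at $a$.

**Lemma 5.3** *For any $\epsilon>0$ and any problem in $\mathcal P$, the deadline rule reports a point with error at most $\epsilon$. It stops by time $C_\omega(0)$ for a word $\omega$ in which, apart from at most $K+2$ letters in total, letter $i$ occurs at most $R_i\log_2(2K+2)$ times.*

**Proof:** Let $\Omega$ be the word $\Omega(a)$ at the last deadline served. The intervals of its regular letters lie in $[0,K\rho]$ and have disjoint interiors.

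Each new word has at most one more regular letter than a word already tested. So just after the $k$-th doubling of $\lambda_i$, the completed epochs contain exactly $kR_i$ regular letters $i$. Every later regular letter $i$ has an interval of length at least $2^k/E_i$. For the final values of the $k_i$, this gives

$$K\rho\ \ge\ \sum_i\frac{R_i}{E_i}(2^{k_i}-1)\ \ge\ \rho\sum_i(2^{k_i}-1).$$

Consequently

$$\sum_i2^{k_i}\le2K,\qquad \sum_ik_i\le K,\qquad k_i\le\log_2(K+1).$$

By (14), the error is at most $\frac4{K\rho}\sum_i2^{k_i}\le8/\rho=\epsilon$.

Let $\theta(a)$ be the time at which the wait at deadline $a$ ends. Within an epoch we claim that $\theta(a)\le C_{\omega(a)}(\theta(a_0))$. The proof is by induction on the deadlines. If there is no waiting, neither side changes. Otherwise $\theta(a)=C_i(\theta(a'))$. For a regular letter, apply the induction hypothesis at $a'$. For an exceptional letter, use $\theta(a')\le\theta(a_0)$. In both cases monotonicity of $C_i$ gives the claim.

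Composing over the epochs, we find that the rule stops by time $C_\Omega(\theta(0))$. The initial answers are ready at $\theta(0)=\max_iC_i(0)$, which accounts for one further letter. There are at most $K+1$ epochs, and each contributes at most one exceptional letter. Finally, $\Omega$ has at most $(k_i+1)R_i\le R_i\log_2(2K+2)$ regular letters $i$. ∎

**Proof of theorem 5.1:** Part (i) is lemma 5.2 applied to a word that attains $T^*(\epsilon)$.

In part (ii), step $t$ occurs at time $\max_iT_i+t-1$. By (14) and $M_i\le2T_i$, its error is at most $4\sum_iT_iE_i/t$. So the error is at most $\epsilon$ by time $\max_iT_i+4\sum_iT_iE_i/\epsilon$. Since $E_i/\epsilon\ge1$, these two terms are at most $T^*(\epsilon)$ and $8T^*(\epsilon)$.

In part (iii), put $L=\log_2(2K+2)\ge2$. Since $E_i/\epsilon\ge K$, we have $R_i\le9E_i/\epsilon$ and $K+2\le3E_i/\epsilon$. Letter $i$ therefore occurs at most $11LE_i/\epsilon$ times in the word of lemma 5.3. ∎

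## 6 Block angular problems

Consider the problem

$$\min\ \sum_{i=1}^Kf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^KD_ix_i\le d,$$

where each $f_i$ includes the indicator of the constraints local to block $i$. The resource proximization splitting of [14, section 5] takes $A=\operatorname{diag}(D_i)$, $B=I$ and $b=0$, and lets $G_2$ be the indicator of $\{z:\sum_iz_i\le d\}$. Suppose that assumptions 1.1 and 1.2 hold.

With diagonal penalties, the partition into the subproblem vectors $x_i$ and the single block $z$ has the structure required by assumption 1.4. Under assumption 1.3 and with $\tau<1/3$, theorem 2.1 then allows any set of subproblem solutions to be one iteration old in each multiplier update.

For the weighted method with constant diagonal matrices $H_i$, step (10) has the closed form

$$y^t=\Big(\sum_iH_i^{-1}\Big)^{-1}\Big[\sum_i\hat s_i^t-d\Big]_+,\qquad z_i^t=\hat s_i^t-H_i^{-1}y^t,\qquad c_i^t=\hat s_i^t-2H_i^{-1}y^t.$$

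The workers solve subproblems of the same form as in [14], and the coordinator performs only vector operations. Theorem 4.4 applies, in particular, to linear programs and to matrices $D_i$ without full column rank.

## 7 Conclusions and future directions

The question of Kontogiorgis and Meyer has a negative answer for the full multiplier step. It has a positive answer for every step below $1/3$, provided that old values enter by whole independent subproblems. Weighting the old values removes the restriction on the step and permits long delays. In the model of section 5, and for small tolerances, the resulting method is optimal within a constant factor in time for constant speeds. For arbitrary speeds it is optimal within a logarithmic factor in accuracy.

Several points remain open. We have not determined whether theorem 2.1 holds for $1/3\le\tau<1$. We do not know whether the logarithm in theorem 5.1(iii) is necessary when the speeds are unknown, and our lower bound does not cover randomized methods or general matrix penalties. The weighted method has been analyzed only for a constant penalty and has not been tested computationally. A refill moves a block back toward its initial answer, so the practical balance between waiting and refilling deserves study.
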